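\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{assA}{Assumption A}
\newtheorem*{assB}{Assumption B}
\theoremstyle{definition}
\newtheorem*{example*}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Uniform Bahadur Representation of Nonsmooth Regression M-Estimators over Bounded Convex Classes:\\ An Exact Condition at Internal Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider regression M-estimators over a uniformly bounded, compact, convex class of functions. The loss is convex and Lipschitz. It may have kinks in a bounded interval, on which the Lipschitz conditional density of the error is bounded below; $L_1$ and quantile regression are the main examples. We prove a Bahadur representation, uniform over all two-sided feasible directions, whenever the local Rademacher complexity of the class at radius $n^{-1/4}$ is $o(n^{-1/2})$. At an internal point of the class this condition is also necessary. It holds for every Donsker class, and nothing is assumed about the complexity of the discontinuous scores. Inside a H\"older ball of order $\alpha$, with uniform design on $[0,1]^d$, it is exactly $\alpha>d/2$, whereas bracketing the scores requires $\alpha>d$. We deduce a functional central limit theorem for Donsker classes, local asymptotic normality of finite-dimensional profiles, and the limit law of the associated likelihood ratio statistics. The proof rests on a determinant identity that holds under an arbitrary bounded convex constraint.
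\end{abstract}

\section{Introduction}

We ask when an M-estimator with a nondifferentiable convex loss, computed over an infinite-dimensional convex set, is asymptotically linear. For regression losses the answer turns out to depend only on the local size of the parameter set. The kinks of the loss cost nothing.

The set-up is the following. Let $Z_i=(X_i,Y_i)$, $i\le n$, be independent copies of $Z=(X,Y)$, with $Y$ real, and let $\Theta$ be a set of measurable real functions of $X$. The estimator $\hat\theta_n$ is any minimizer over $\Theta$ of
\[
F_n(\theta)\triangleq\frac1n\sum_{i=1}^n\rho\bigl(Y_i-\theta(X_i)\bigr)+\lambda_nJ(\theta).
\]
The target $\theta_0$ minimizes $F_0(\theta)\triangleq\E[\rho(Y-\theta(X))-\rho(Y)]$ over $\Theta$, so the model may be misspecified. These conditions are in force throughout:
\begin{enumerate}
\item $\rho:\R\to\R$ is convex and $1$-Lipschitz, with right derivative $\psi$.
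\item $\Theta$ is convex and uniformly bounded, and it is compact and metrizable under pointwise convergence.
\item $J:\Theta\to[0,1]$ is convex and lower semicontinuous (l.s.c.), and $0\le\lambda_n=o(n^{-1/2})$.
\end{enumerate}

In a fixed finite dimension, convexity gives asymptotic normality without empirical process conditions (Pollard, 1991; see Brunel, 2025, for constraints). For nonsmooth losses on linear spaces of growing dimension, see He and Shao (2000) and Belloni et al.\ (2019). In infinite dimension, Shang and Cheng (2013) prove a functional Bahadur representation for smooth criteria, and Sang, Shang and Du (2022) treat functional quantile regression after smoothing the loss. Nickl (2007) proves a uniform central limit theorem for the maximum likelihood density estimator over a Sobolev ball, a form of the plug-in property of Bickel and Ritov (2003). Bellec, Shen and Zhang (2022) allow general strongly convex penalties, for Gaussian designs and Lipschitz $\psi$.

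Our starting point is Takanashi (2017), who proposed Mosco convergence as a route to asymptotic normality and likelihood ratio limits for nonsmooth convex criteria on weakly compact sets. His motivating example will also be ours.

\begin{example*}[$L_1$ regression]
Let $Y=\ip{X}{\theta_0}_{\mathscr H}+\eps$, where $X$ takes values in a ball of a separable Hilbert space $\mathscr H$. The error is independent of $X$, has median zero, and has a Lipschitz density $f$ with $f(0)>0$. Let $\Theta$ be a closed ball of radius $R>\|\theta_0\|_{\mathscr H}$ about the origin, $\rho=|\cdot|$ and $J(\theta)=\|\theta\|_{\mathscr H}/R$. Pointwise convergence is weak convergence here, so the conditions on $\rho$, $\Theta$ and $J$ hold.
\end{example*}

The Hessian in this example is compact. When it has infinite rank, $\sqrt n(\hat\theta_n-\theta_0)$ is not even weakly bounded in probability (Section 3.2), so convergence of the localized criterion does not identify the limit of the estimator. The usual alternative is stochastic equicontinuity of the scores $\psi(y-\theta(x))$, $\theta\in\Theta$. When $\psi$ jumps, this class is much larger than $\Theta$. For a H\"older ball of order $\alpha$ on $[0,1]^d$, the ball is Donsker if $\alpha>d/2$, but the bracketing conditions for the scores ask for $\alpha>d$ (Chen, Linton and Van Keilegom, 2003). For $\alpha<d$ the subgraphs really are too large a class, by Bakhvalov's bound (Dudley, 1999, Chapter 12). Chen, Syrgkanis and Austern (2022) replace such conditions by leave-one-out stability of order $o(n^{-1/2})$ in mean square, which must then be verified for the estimator.

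We control the score only at the estimator. Integration by parts in the errors turns the score into the loss, which is Lipschitz. The price is a term containing the Jacobian of the fitted values. By convexity, this Jacobian is diagonally similar to a symmetric matrix with spectrum in $[0,1]$. A determinant identity then gives an exponential inequality in which $\rho''$ does not appear.

To state the results, put $\eps=Y-\theta_0(X)$ and
\[
D\triangleq\Theta-\theta_0,\qquad D_0\triangleq D\cap(-D),\qquad
W_n(h)\triangleq\frac1{\sqrt n}\sum_{i=1}^n\psi(\eps_i)h(X_i).
\]
Thus $D_0$ is the set of two-sided feasible directions. Call $\theta_0$ \emph{internal} if $\kappa D\subset D_0$ for some $\kappa>0$. A point strictly inside a norm ball is internal. Let $\ip{\cdot}{\cdot}_V$ be the Hessian form of $F_0$ at $\theta_0$. Under Assumption A of Section 3.1, which concerns only the loss and the error density, we prove the following.
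\begin{enumerate}
\item If the local Rademacher complexity of $D$ at radius $n^{-1/4}$ is $o(n^{-1/2})$ (Assumption B), then
\begin{equation}\label{eq:main}
\sup_{h\in D_0}\bigl|\sqrt n\,\ip{\hat\theta_n-\theta_0}{h}_V-W_n(h)\bigr|\xrightarrow{P}0 .
\end{equation}
This covers every Donsker class $\Theta$, for which a functional central limit theorem follows.
\item If $\theta_0$ is internal and Assumption B fails, then no $\Theta$-valued estimator satisfies \eqref{eq:main}.
\item Under Assumption B, the profile criterion for finitely many functionals $\ip{\theta}{h_j}_V$, with $h_j$ in the span of $D_0$, is locally asymptotically normal. Likelihood ratio statistics for convex hypotheses on these functionals have the classical limits.
\end{enumerate}
These results concern functionals estimable at the rate $\sqrt n$. They do not cover point evaluation in a H\"older class. The converse concerns the uniform statement \eqref{eq:main}, not a single direction.

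Section 2 proves the determinant identity. Section 3 contains the limit theory. The Appendix holds two technical proofs and the proof of the converse.

\subsection*{Notations}
We write $P$ for integration with respect to the law of $Z$, $\mathbb P_n$ for the empirical measure, $\G=\sqrt n(\mathbb P_n-P)$, and $\|\cdot\|$ for the $L_2(P)$ norm. Convergence in law is $\rightsquigarrow$. The $\sigma_i$ are independent random signs, independent of the data. We put $r_n=n^{-1/4}$ and $D(r)=\{g\in D:\|g\|\le r\}$, and $b\ge1$ is a uniform bound for $D$. Constants $c,C>0$ do not depend on $n$. By conditions 2 and 3, all suprema below are measurable and minimizers can be selected measurably. ``Minimizer'' means any measurable selection.

\section{A Determinant Identity}

In this section the design is fixed and the loss is smooth. Let $\eps_1,\dots,\eps_n$ be independent, with Lipschitz densities $f_i$. Let $\chi:\R\to[0,1]$ be Lipschitz and vanish outside a compact interval on which every $f_i$ is positive. Put $s_i=(\chi f_i)'/f_i$ on that interval and $s_i=0$ elsewhere, and suppose $|s_i|\le s_*$.

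Suppose that $\rho$ is $C^2$, with $|\psi|\le1$ and with $\rho''$ positive and bounded. Let $\Pi:\R^n\to(-\infty,\infty]$ be proper, convex and l.s.c., with domain in $[-b,b]^n$. Define
\begin{equation}\label{eq:fit}
\mu(y)\triangleq\arg\min_{\mu\in\R^n}\Bigl\{\sum_i\rho(y_i-\mu_i)+\Pi(\mu)\Bigr\}.
\end{equation}
At $y=(\eps_1,\dots,\eps_n)$, put $\hat\psi_i=\psi(\eps_i-\mu_i)$ and
\begin{align*}
R_i&\triangleq\chi(\eps_i)\{\hat\psi_i-\psi(\eps_i)\}+s_i(\eps_i)\{\rho(\eps_i-\mu_i)-\rho(\eps_i)\},\\
\nu_i&\triangleq\chi(\eps_i)\,\partial\mu_i/\partial y_i,\qquad A_i\triangleq R_i-\hat\psi_i\nu_i .
\end{align*}
The variable $R_i$ is the increment of the score plus a correction that is Lipschitz in $\mu_i$. The sum of the $\nu_i$ is a weighted count of degrees of freedom.

\begin{prop}\label{prop:det}
The map $\mu$ is locally Lipschitz, $0\le\nu_i\le1$ almost surely, and
\begin{equation}\label{eq:df}
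\E\nu_i=-\E[s_i(\eps_i)\mu_i].
\end{equation}
For every $\gamma\in\R^n$ with $\max_i|\gamma_i|\le c_0\triangleq1/(6+2s_*b)$,
\begin{equation}\label{eq:exp}
\E\exp\Bigl\{\sum_i\gamma_iA_i-2\sum_i\gamma_i^2(R_i^2+\nu_i)\Bigr\}\le1 .
\end{equation}
\end{prop}

\begin{proof}
\emph{The Jacobian.} The minimum value $M(y)$ in \eqref{eq:fit} is convex in $y$, and
\begin{equation}\label{eq:touch}
M(y+z)\le\sum_i\rho(y_i+z_i-\mu_i(y))+\Pi(\mu(y)),
\end{equation}
with equality at $z=0$. Hence $M$ is differentiable, $\partial_iM(y)=\psi(y_i-\mu_i(y))$, and $\nabla M$ is Lipschitz because $\rho''$ is bounded. Since $\mu$ is bounded and $\rho''$ is bounded below on compact sets, $\mu$ is locally Lipschitz.

At a point of differentiability, let $\dot\mu$ be its Jacobian and put $\Gamma=\diag\rho''(y_i-\mu_i)$. The matrix $\nabla^2M=\Gamma(I-\dot\mu)$ is symmetric. Convexity and \eqref{eq:touch} give $0\preceq\nabla^2M\preceq\Gamma$. Therefore
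\[
S\triangleq\Gamma^{1/2}\dot\mu\,\Gamma^{-1/2}=I-\Gamma^{-1/2}(\nabla^2M)\Gamma^{-1/2}
\]
is symmetric and $0\preceq S\preceq I$. It has the same diagonal as $\dot\mu$, so $0\le\nu_i\le1$. Integration by parts in $y_i$ gives \eqref{eq:df}.

\emph{The identity.} Consider the locally Lipschitz functions
\[
K_i(y)=\chi(y_i)f_i(y_i)\{\rho(y_i-\mu_i(y))-\rho(y_i)\}.
\]
Almost everywhere, $\partial_jK_i=f_i(y_i)B_{ij}$, where
\[
B=\diag(R_i)-\diag(\chi(y_i)\hat\psi_i)\,\dot\mu .
\]
Conjugation by $\Gamma^{1/2}$ replaces $\dot\mu$ by $S$ and preserves principal minors. These minors are therefore bounded.

Let $Q=\{i_1,\dots,i_q\}$ be a nonempty set of indices, and fix the coordinates outside $Q$. The conditional expectation of $\det B_{QQ}$ is
\[
\int_{\R^Q}\det(\partial_jK_i)_{i,j\in Q}\,dy_Q
=\int_{\R^Q}d\bigl(K_{i_1}\,dK_{i_2}\wedge\dots\wedge dK_{i_q}\bigr).
\]
The integrand vanishes outside a large cube. Near each face of that cube, one of the $K_i$, $i\in Q$, vanishes identically. The integral is thus zero by Stokes' theorem. To apply the theorem, mollify the $K_i$: the vanishing near the faces persists, and the gradients converge boundedly almost everywhere on the cube. Expansion in principal minors now gives
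\begin{equation}\label{eq:det}
\E\det\bigl(I+\diag(\gamma)B\bigr)=1\qquad(\gamma\in\R^n).
\end{equation}

\emph{The inequality.} The determinant in \eqref{eq:det} equals $\det(I+N)$, where
\[
N=\diag(\gamma_iR_i)-\diag(\gamma_i\chi(\eps_i)\hat\psi_i)S .
\]
Since $|R_i|\le2+s_*b$, the operator norm of $N$ is at most $1/2$. For $k\ge2$ we then have $|\tr N^k|\le2^{2-k}\tr(NN^\top)$. The logarithmic series gives
\[
\det(I+N)\ge\exp\{\tr N-\tr(NN^\top)\}.
\]
Here $\tr N=\sum_i\gamma_iA_i$. Also $(S^2)_{ii}\le S_{ii}$, so $\tr(NN^\top)\le2\sum_i\gamma_i^2(R_i^2+\nu_i)$. This proves \eqref{eq:exp}.
\end{proof}

The minors of orders one and two in \eqref{eq:det} give versions of Stein's (1981) identity and of the second order formula of Bellec and Zhang (2021). The full identity is a relative of the degree formula for shifts on Wiener space (\"Ust\"unel and Zakai, 2000). Jacobians of penalized M-estimators are studied by Bellec and Shen (2022). What matters here is that \eqref{eq:exp} is uniform in $\rho''$, $\Pi$ and $n$.

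\begin{cor}\label{cor:dom}
For every bounded $T\subset\R^n$,
\[
\E\sup_{t\in T}\Bigl|\sum_it_iA_i\Bigr|\le C\,\E\sup_{t\in T}\Bigl|\sum_it_i\sigma_i\Bigr|,
\]
where $C$ depends only on $s_*b$.
\end{cor}

\begin{proof}
The $A_i$, $R_i$ and $\nu_i$ are bounded. If $|\gamma_i|>c_0$, then $\gamma_iA_i\le C\gamma_i^2$. Applying \eqref{eq:exp} to the other coordinates gives $\E\exp(\sum\gamma_iA_i)\le\exp(C\sum\gamma_i^2)$ for all $\gamma$. By Talagrand's comparison theorem (Talagrand, 2014, Chapter 2), $\E\sup_{t\in T'}\sum t_iA_i$ is at most $C$ times the Gaussian width of $T'$, for every $T'$.

We may assume that $T$ is symmetric and contains $0$. The theorem of Bednorz and Lata\l a (2014) gives $T\subset T_1+T_2$, where the $\ell_1$ radius of $T_1$ and the Gaussian width of $T_2$ are at most a universal multiple of $\E\sup_T\sum t_i\sigma_i$. Use boundedness of the $A_i$ on $T_1$ and the comparison theorem on $T_2$.
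\end{proof}

\section{Local Asymptotic Normality}

\subsection{Second Order Differentiability}

We return to the random design and the nonsmooth loss.

\begin{assA}
For some $a\ge0$, the function $\psi$ is negative and Lipschitz on $(-\infty,-a)$, and positive and Lipschitz on $(a,\infty)$. Given $X=x$, the error $\eps$ has a density $f(\cdot|x)$ that is Lipschitz uniformly in $x$, and $\inf_x\inf_{|u|\le a}f(u|x)>0$.
\end{assA}

On $[-a,a]$ the function $\psi$ need only be monotone. For the absolute, quantile and Huber losses we may take $a=0$. No moment of $\eps$ is required.

Fix $\eta\in(0,1]$ such that $f(u|x)\ge c$ for $|u|\le a+3\eta$. Write $\bar t$ for the truncation of $t$ to $[-\eta,\eta]$. Define
\[
v(x)\triangleq\int f(u|x)\,d\psi(u),\qquad \ip{g}{h}_V\triangleq P(vgh).
\]
Uniformly Lipschitz densities are uniformly bounded, and $\psi(a+\eta)>\psi(-a-\eta)$. Hence $c\le v\le C$.

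\begin{lem}\label{lem:pop}
Under Assumption A, uniformly in $x$ and $t$,
\[
\E[\psi(\eps-t)-\psi(\eps)\mid X=x]=-v(x)t+O(t^2).
\]
For $g\in D$ we have $\E[\psi(\eps)g(X)]\le0$, with equality on $D_0$, and $F_0(\theta_0+g)-F_0(\theta_0)\ge c\|g\|^2$.
\end{lem}

\begin{proof}
The function $t\mapsto\E[\rho(\eps-t)-\rho(\eps)\mid X=x]$ has first derivative $-\E[\psi(\eps-t)\mid X=x]$ and second derivative $\int f(t+u|x)\,d\psi(u)$. The latter is Lipschitz, nonnegative, and at least $c$ on $[-\eta,\eta]$. This gives the expansion. It also shows that the function exceeds its tangent at $0$ by at least $ct^2$ on $[-b,b]$. Finally, $\E[\psi(\eps)g(X)]\le0$ is the first order condition for $\theta_0$.
\end{proof}

\subsection{Bahadur Representation}

\begin{assB}
As $n\to\infty$,
\[
\omega_n\triangleq\E\sup_{g\in D(r_n)}\Bigl|\frac1{\sqrt n}\sum_{i=1}^n\sigma_ig(X_i)\Bigr|\to0 .
\]
\end{assB}

Given $\theta_0$, this condition involves neither the loss nor the errors. Every Donsker class $\Theta$ satisfies it, by asymptotic equicontinuity in mean and symmetrization (van der Vaart and Wellner, 1996, Section 2.3). The radius $n^{-1/4}$ also appears in the characterization of bounded Donsker classes by Gin\'e and Zinn (1984).

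\begin{thm}\label{thm:main}
Let conditions 1--3 and Assumption A hold.
\begin{enumerate}
\item[(a)] Under Assumption B, every sequence of minimizers $\hat\theta_n$ satisfies \eqref{eq:main}.
\item[(b)] If $\theta_0$ is internal and some sequence of $\Theta$-valued estimators satisfies \eqref{eq:main}, then Assumption B holds.
\end{enumerate}
\end{thm}

Part (b) is proved in Appendix A.3. For part (a) we need the following facts about Lipschitz functions of the parameter.

\begin{lem}\label{lem:emp}
Let Assumption B hold. Let $\varphi(z,t,t')$ vanish at $t=t'=0$ and be $C$-Lipschitz in $(t,t')\in[-b,b]^2$. It may depend on $n$. Put $\varphi_{g,g'}(z)=\varphi(z,g(x),g'(x))$.
\begin{enumerate}
\item[(i)] In $L_4$,
\[
\xi_n\triangleq\sup_{g,g'\in D}\frac{|\G\varphi_{g,g'}|}{\{1+(\|g\|\vee\|g'\|)/r_n\}^{3/2}}\to0 .
\]
In particular, $\E|\G\varphi_{\hat g,\hat g'}|\to0$ for random $\hat g,\hat g'\in D$ with $\E(\|\hat g\|^2+\|\hat g'\|^2)=O(r_n^2)$.
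\item[(ii)] Let $e(r)$ be the logarithm of the least size of an $r$-net of $D_0$ contained in $D_0$. Then $r^2e(r)\to0$ as $r\to0$.
\item[(iii)] $\E\sup\{|\G(h\varphi_{g,0})|:h\in D_0,\ g\in D(r_n)\}\to0$.
\end{enumerate}
\end{lem}

\begin{proof}
See Appendix A.1.
\end{proof}

For later use we add a linear term to the criterion. Fix $h_*\in L_2(P)$ and consider
\begin{equation}\label{eq:tilt}
\min_{g\in D}\ \bigl\{nF_n(\theta_0+g)-\sqrt n\,\ip{g}{h_*}_V\bigr\}.
\end{equation}
In terms of the fitted vector $\mu=(g(X_i))_{i\le n}$, this has the form \eqref{eq:fit} with
\[
\Pi(\mu)=\min\bigl\{n\lambda_nJ(\theta_0+g)-\sqrt n\,\ip{g}{h_*}_V:\ g\in D,\ g(X_i)=\mu_i\text{ for all }i\bigr\}.
\]
This function is proper, convex and l.s.c., and it depends on the data only through the $X_i$.

Let $\rho_\delta$ be the convolution of $\rho$ with the $N(0,\delta^2)$ density, and put $\psi_\delta=\rho_\delta'$. This loss meets the requirements of Section 2. Moreover, uniformly in $\delta\in(0,1]$ and $t$,
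\begin{equation}\label{eq:smooth}
\begin{gathered}
|\rho_\delta-\rho|\le\delta,\qquad \sup_{|u|\ge a+\eta}\rho_\delta''(u)\le C,\\
\E\bigl[|\psi_\delta(\eps-t)-\psi(\eps-t)|\bigm|X\bigr]\le C\delta .
\end{gathered}
\end{equation}
The second bound holds because $d\psi$ has a bounded density outside $[-a,a]$. The third holds because $f$ is bounded and $d\psi$ is finite. The next lemma shows that smoothing is only a device of proof, even when the minimizer is not unique.

\begin{lem}\label{lem:ties}
Let Assumptions A and B hold. There are $\delta_n\in(0,1/n]$ with the following property. If $\hat g$ solves \eqref{eq:tilt}, and $\tilde g$ solves it with $\rho_{\delta_n}$ in place of $\rho$, then
\[
\E\|\tilde g\|^2+\E\,\mathbb P_n\tilde g^2+\E\,P|\hat g-\tilde g|=o(n^{-1/2}).
\]
\end{lem}

\begin{proof}
See Appendix A.2.
\end{proof}

Theorem \ref{thm:main}(a) is the case $h_*=0$ of the next result.

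\begin{prop}\label{prop:tilt}
Under Assumptions A and B, every solution $\hat g$ of \eqref{eq:tilt} satisfies
\[
\sup_{h\in D_0}\bigl|\sqrt n\,\ip{\hat g}{h}_V-W_n(h)-\ip{h_*}{h}_V\bigr|\xrightarrow{P}0 .
\]
\end{prop}

\begin{proof}
By Lemma \ref{lem:ties} it suffices to treat $\tilde g$. Write $\delta=\delta_n$ and $\mu_i=\tilde g(X_i)$. Take a Lipschitz $\chi:\R\to[0,1]$ equal to $1$ for $|u|\le a+2\eta$ and to $0$ for $|u|\ge a+3\eta$. We use Section 2 conditionally on the $X_i$, with the loss $\rho_\delta$ and $f_i=f(\cdot|X_i)$. Then $s_i(\eps_i)=s(Z_i)$ for a fixed bounded function $s$, and $\E[s(Z)|X]=0$.

\emph{Step 1: the first order condition.} We have $(\hat\psi_i)_i\in\partial\Pi(\mu)$. Hence, for all $g\in D$,
\[
\sum_i\hat\psi_i\{g(X_i)-\mu_i\}\le n\lambda_n-\sqrt n\,\ip{g-\tilde g}{h_*}_V .
\]
By monotonicity of $\psi_\delta$, \eqref{eq:smooth}, Lemma \ref{lem:pop} and Lemma \ref{lem:emp}(i),
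\[
\sum_i\hat\psi_i\mu_i\le\sum_i\psi_\delta(\eps_i)\mu_i\le\sqrt n\,\G\{\psi(\eps)\tilde g\}+O_P(1)=o_P(\sqrt n).
\]
Taking $g=\pm h$ gives
\begin{equation}\label{eq:foc}
\sup_{h\in D_0}\Bigl|\frac1{\sqrt n}\sum_i\hat\psi_ih(X_i)+\ip{h_*}{h}_V\Bigr|\xrightarrow{P}0 .
\end{equation}

\emph{Step 2: from the score to the loss.} Define
\[
\varphi(z,t)=(1-\chi(\eps))\{\psi_\delta(\eps-\bar t)-\psi_\delta(\eps)\}-s(z)\{\rho_\delta(\eps-\bar t)-\rho_\delta(\eps)\}.
\]
If $\chi(\eps)<1$, then $\eps-\bar t$ stays in one component of $\{|u|\ge a+\eta\}$. By \eqref{eq:smooth}, $\varphi$ is therefore Lipschitz in $t$, uniformly in $n$. We have
\[
\hat\psi_i-\psi_\delta(\eps_i)=R_i+\varphi(Z_i,\mu_i)+O(\mu_i^2),
\]
because there is no error when $|\mu_i|\le\eta$ and all terms are bounded. Integration by parts in the term containing $s$, followed by Lemma \ref{lem:pop} and \eqref{eq:smooth}, gives
\[
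\E[\varphi(Z,t)|X]=\E[\psi_\delta(\eps-\bar t)-\psi_\delta(\eps)|X]=-v(X)t+O(t^2+\delta).
\]
Next, \eqref{eq:df} and Lemma \ref{lem:emp}(i) give
\begin{equation}\label{eq:small}
\E\sum_i\nu_i=-\sqrt n\,\E\,\G(s\tilde g)=o(\sqrt n).
\end{equation}
Thus $R_i$ may be replaced by $A_i$. Since $\tilde g\in D(r_n)$ with probability tending to one, Lemmas \ref{lem:emp}(iii) and \ref{lem:ties} yield, uniformly in $h\in D_0$,
\[
\frac1{\sqrt n}\sum_i\hat\psi_ih(X_i)=W_n(h)-\sqrt n\,\ip{\tilde g}{h}_V+\frac1{\sqrt n}\sum_ih(X_i)A_i+o_P(1).
\]
In view of \eqref{eq:foc}, it remains to prove
\begin{equation}\label{eq:chain}
\E\sup_{h\in D_0}\Bigl|\sum_ih(X_i)A_i\Bigr|=o(\sqrt n).
\end{equation}

\emph{Step 3: chaining.} Let $m$ be the least integer with $2^mr_n\ge b$. For $0\le j<m$, let $\pi_jh$ be a nearest point to $h$ in a minimal $2^jr_n$-net of $D_0$. Put $\pi_mh=0$. Since $D_0$ is convex and symmetric, $(h-\pi_0h)/2\in D(r_n)$. By Corollary \ref{cor:dom}, the functions $h-\pi_0h$ contribute at most $C\omega_n\sqrt n$ to \eqref{eq:chain}.

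Let $\mathcal L_j$ be the set of functions $\pm(\pi_jh-\pi_{j+1}h)$. Its members $q$ satisfy $|q|\le2b$ and $\|q\|\le3\cdot2^jr_n$. Also
\[
\log|\mathcal L_j|\le e_j\triangleq1+2e(2^jr_n)=\epsilon_{nj}4^{-j}\sqrt n .
\]
By Lemma \ref{lem:emp}(ii), the numbers $\epsilon_{nj}$ so defined are uniformly bounded and tend to zero for each fixed $j$. For $0<\tau\le c_0/(2b)$, inequality \eqref{eq:exp} and Jensen's inequality give
\begin{equation}\label{eq:max}
\E\max_{q\in\mathcal L_j}\sum_iq(X_i)A_i\le\frac{e_j}{\tau}+2\tau\,\E\max_{q\in\mathcal L_j}\sum_iq(X_i)^2(R_i^2+\nu_i).
\end{equation}

For $\beta\in(0,1]$ put $U_i=\psi_\delta(\eps_i+\beta)-\psi_\delta(\eps_i-\beta)$. Then $0\le U_i\le2$ and $\E[U_i|X_i]\le C\beta$. Separating the cases $|\mu_i|\le\beta$ and $|\mu_i|>\beta$ shows that
\[
R_i^2\le C(U_i+\mu_i^2/\beta^2).
\]
The variables $q(X_i)^2U_i$ are independent, nonnegative and bounded. Bernstein's inequality therefore gives
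\[
\E\max_{q\in\mathcal L_j}\sum_iq(X_i)^2U_i\le C(\beta4^j\sqrt n+e_j).
\]
By Lemma \ref{lem:ties} and \eqref{eq:small}, the last expectation in \eqref{eq:max} is thus at most $C\sqrt n(\beta4^j+\beta^{-2})$.

Choose $\beta=2^{-2j/3}$ and $\tau=\tau_02^{-5j/3}$, where $0<\tau_0\le c_0/(2b)$. The sum of \eqref{eq:max} over $j$ is at most
\[
C\sqrt n\sum_{j<m}2^{-j/3}\bigl(\epsilon_{nj}/\tau_0+\tau_0\bigr).
\]
Divide by $\sqrt n$, let $n\to\infty$ using dominated convergence, and then let $\tau_0\to0$. This proves \eqref{eq:chain}.
\end{proof}

\begin{cor}[Asymptotic normality]\label{cor:clt}
Let Assumption A hold. If $\Theta$ is Donsker, then \eqref{eq:main} holds and
\begin{equation}\label{eq:fclt}
\sqrt n\,\ip{\hat\theta_n-\theta_0}{\cdot}_V\rightsquigarrow W\quad\text{in }\ell^\infty(D_0),
\end{equation}
where $W$ is a tight centered Gaussian process with covariance $\E[\psi(\eps)^2h(X)h'(X)]$. Conversely, if $\theta_0$ is internal and both \eqref{eq:main} and \eqref{eq:fclt} hold, then $\Theta$ is Donsker.
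\end{cor}

\begin{proof}
A uniformly bounded Donsker class remains Donsker after multiplication by a fixed bounded function (van der Vaart and Wellner, 1996, Section 2.10). So $W_n\rightsquigarrow W$, and Theorem \ref{thm:main}(a) applies. The converse is proved in Appendix A.3.
\end{proof}

\begin{example*}[$L_1$ regression, continued]
Put $\Sigma=\E[X\otimes X]$ and $V=2f(0)\Sigma$. The ball $\Theta$ is Donsker by the central limit theorem in $\mathscr H$, and $D_0$ contains a ball about the origin. With no condition on the eigenvalues of $\Sigma$, we obtain
\[
\Bigl\|\sqrt n\,V(\hat\theta_n-\theta_0)-\frac1{\sqrt n}\sum_i\operatorname{sgn}(\eps_i)X_i\Bigr\|_{\mathscr H}\xrightarrow{P}0 .
\]
Hence $\sqrt n\,V(\hat\theta_n-\theta_0)\rightsquigarrow N(0,\Sigma)$ in the norm topology.

Takanashi (2017) states asymptotic normality of $T_n(u)=\sqrt n\ip{\hat\theta_n-\theta_0}{u}_{\mathscr H}$ in this example for every $u\in\mathscr H$. We have proved it for $u$ in the range of $V$. Some restriction is needed if $\Sigma$ has infinite rank. Indeed, suppose that every sequence $T_n(u)$ were tight. The closed sets $\{u:\sup_n\Pr(|T_n(u)|>M)\le1/8\}$, $M\in\mathbb N$, would cover $\mathscr H$. By Baire's theorem one of them would contain a ball, so that $\sup_n\Pr(|T_n(u)|>2M)\le1/4$ on a ball about $0$. But for a unit eigenvector of $\Sigma$ with eigenvalue $l>0$, the limit variance is $1/(4f(0)^2l)$. These variances are unbounded, a contradiction.
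\end{example*}

\begin{example*}[H\"older balls]
Let $X$ be uniform on $[0,1]^d$, let $\Theta$ be a H\"older ball of order $\alpha$, and let $\theta_0$ lie strictly inside it. Under Assumption A, \eqref{eq:main} holds if and only if $\alpha>d/2$.

For $\alpha>d/2$ the ball is Donsker. For $\alpha\le d/2$, divide the cube into cells of side $1/\lceil n^{1/(2d)}\rceil$. Place in each a rescaled copy of a smooth bump, with height $cr_n$. For small $c$, every choice of signs for the bumps gives an element of $D(r_n)$. There are at least $\sqrt n$ cells. Each contributes at least a constant multiple of $r_nn^{1/4}=1$ to the expected supremum of $\sum_i\sigma_ig(X_i)$. So $\omega_n$ does not tend to zero.
\end{example*}

\begin{example*}[Partially linear models]
Let $X=(X',X'')$, with $X'\in\R^k$ bounded, and let $\theta(X)=\beta^\top X'+g(X'')$. Here $\beta$ ranges over a compact convex neighborhood of $\beta_0$, and $g$ over a Donsker class $\mathcal G$ satisfying condition 2. Put $m=\E[vX'|X'']/\E[v|X'']$ and $h=X'-m$. Suppose that Assumption A holds, that $g_0\pm cm_j\in\mathcal G$ for all $j$ and some $c>0$, and that $\Omega=P(vhh^\top)$ is nonsingular. Then a positive multiple of each $h_j$ lies in $D_0$, and $\ip{\theta-\theta_0}{h}_V=\Omega(\beta-\beta_0)$. Therefore
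\[
\sqrt n(\hat\beta_n-\beta_0)\rightsquigarrow N\bigl(0,\Omega^{-1}\E[\psi(\eps)^2hh^\top]\Omega^{-1}\bigr).
\]
\end{example*}

\subsection{LAN}

Let $h_1,\dots,h_k$ belong to the span of $D_0$ and be orthonormal for $\ip{\cdot}{\cdot}_V$. Put $T(\theta)=(\ip{\theta-\theta_0}{h_j}_V)_{j\le k}$ and $\Delta_n=(W_n(h_j))_{j\le k}$. Then $\Delta_n\rightsquigarrow\Delta$, a centered normal vector with covariances $\E[\psi(\eps)^2h_jh_l]$. Define the profile criterion
\[
L_n(t)\triangleq\min\{nF_n(\theta):\theta\in\Theta,\ \sqrt n\,T(\theta)=t\},\qquad t\in\R^k,
\]
with $\min\emptyset=\infty$. The infinite-dimensional nuisance parameter is minimized out over all of $\Theta$.

\begin{prop}[LAN]\label{prop:lan}
Under Assumptions A and B, uniformly on compact sets of $t$,
\[
L_n(t)-L_n(0)=-t^\top\Delta_n+\tfrac12|t|^2+o_P(1).
\]
\end{prop}

\begin{proof}
As in Takanashi (2017), we pass from subdifferentials to functions and use continuity of conjugation. The function $L_n$ is proper, convex and l.s.c., with bounded domain. Its conjugate $L_n^*$ is finite. Proposition \ref{prop:tilt}, with $h_*=\sum_ju_jh_j$, provides for each $u\in\R^k$ a point $t_n(u)\in\partial L_n^*(u)$ such that $t_n(u)=\Delta_n+u+o_P(1)$.

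Put $C_n(u)=L_n^*(u)-L_n^*(0)-u^\top\Delta_n$. By convexity, $C_n(u)$ lies between the sums
\[
\frac1m\sum_lu^\top\{t_n(lu/m)-\Delta_n\}
\]
taken over $0\le l<m$ and over $1\le l\le m$. Letting $n\to\infty$ and then $m\to\infty$ gives $C_n(u)\to|u|^2/2$ in probability.

Every subsequence has a further subsequence along which this convergence is almost sure at all rational $u$. For convex functions on $\R^k$ with a finite limit, convergence on a dense set, epi-convergence and locally uniform convergence are equivalent. Conjugation preserves epi-convergence. These facts are Theorems 7.17 and 11.34 of Rockafellar and Wets (1998). Consequently
\begin{equation}\label{eq:conj}
C_n^*(w)=L_n(\Delta_n+w)-\min L_n\to\tfrac12|w|^2
\end{equation}
locally uniformly in probability. Since $\Delta_n$ is tight, we may take $w=t-\Delta_n$ and $w=-\Delta_n$ and subtract.
\end{proof}

\subsection{Likelihood Ratio Test Statistic}

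A true closed convex hypothesis about these functionals has the form $T(\theta)\in K$, where $K\subset\R^k$ is closed and convex and contains $0$. Let $K_0$ be the closure of $\bigcup_{r>0}rK$, and put
\[
\Lambda_n\triangleq2n\Bigl\{\min_{\theta\in\Theta:\,T(\theta)\in K}F_n(\theta)-\min_{\theta\in\Theta}F_n(\theta)\Bigr\}.
\]
The limit has the form found by Chernoff (1954) in smooth parametric models.

\begin{prop}
Under Assumptions A and B, $\Lambda_n\rightsquigarrow\dist(\Delta,K_0)^2$.
\end{prop}

\begin{proof}
We have $\Lambda_n=2\min\{C_n^*(t-\Delta_n):t\in\sqrt nK\}$. Suppose that $|\Delta_n|\le M$ and that the error in \eqref{eq:conj} is at most $\epsilon<1/8$ for $|w|\le M+1$. By convexity, $C_n^*(w)>C_n^*(-\Delta_n)$ whenever $|w|\ge M+1$. Since $t=0$ is feasible, it follows that
\[
|\Lambda_n-\dist(\Delta_n,\sqrt nK)^2|\le2\epsilon .
\]
This difference therefore tends to zero in probability. Finally, $\dist(\cdot,\sqrt nK)$ decreases to $\dist(\cdot,K_0)$, locally uniformly.
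\end{proof}

\begin{example*}[$L_1$ regression, continued]
Here $\Delta\sim N(0,I/(2f(0)))$. Consider a true hypothesis that fixes $\ip{\theta}{u_j}_{\mathscr H}$ for $k$ linearly independent vectors $u_j$ in the range of $V$. Then $2f(0)\Lambda_n\rightsquigarrow\chi^2_k$. For a single one-sided hypothesis with $\theta_0$ on its boundary, the limit is the law of $(N\vee0)^2$, where $N$ is standard normal.
\end{example*}

\appendix
\section{Appendix}

Besides symmetrization, we use four known results.
\begin{enumerate}
\item[(T1)] \emph{Contraction} (Maurer, 2016). If $\phi_i:\R^2\to\R$ are $L$-Lipschitz and vanish at the origin, and $0\in T\subset\R^n$, then
\[
\E\sup_{t,t'\in T}\Bigl|\sum_i\sigma_i\phi_i(t_i,t_i')\Bigr|\le CL\,\E\sup_{t\in T}\Bigl|\sum_i\sigma_it_i\Bigr|.
\]
\item[(T2)] \emph{Talagrand's inequality} (Bousquet, 2002). Let $S=\sup_\phi|\G\phi|$, over a uniformly bounded class with variances at most $r^2$. Then $\Pr(S>2\E S+Cr\sqrt u+Cu/\sqrt n)\le e^{-u}$ for $u>0$.
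\item[(T3)] \emph{Sudakov minoration for signs} (Talagrand, 2014, Chapter 5). If $N$ vectors in $[-b,b]^n$ are at mutual Euclidean distance at least $\vartheta$, then
\[
\E\max_t\sum_i\sigma_it_i\ge c\min(\vartheta\sqrt{\log N},\ \vartheta^2/b).
\]
\item[(T4)] Suppose a statistic changes by at most $C/\sqrt n$ when one observation is replaced, and tends to zero in probability. Then it tends to zero in every $L_q$, $q<\infty$. Indeed, the bounded differences inequality gives uniform sub-Gaussian tails about its median.
\end{enumerate}

\subsection{Proof of Lemma \ref{lem:emp}}

(i) Convexity gives $D(2^jr_n)\subset2^jD(r_n)$. By symmetrization and (T1), the expected supremum of $|\G\varphi_{g,g'}|$ over $g,g'\in D(2^jr_n)$ is at most $C2^j\omega_n$. Summing over dyadic shells gives
\[
\E\xi_n\le C\omega_n\sum_{j\ge0}2^{-j/2}\to0 .
\]
Now apply (T4). The last assertion of (i) follows from H\"older's inequality with exponents $4$ and $4/3$.

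(ii) We first show that every $r_n/8$-separated subset of $D_0\cap D(r_n)$ has size $\exp(o(\sqrt n))$. Otherwise, for every sufficiently small $\epsilon>0$ and infinitely many $n$, there is such a set of size $\lceil e^{\epsilon\sqrt n}\rceil$. For two of its members, $\sum_i(h-h')^2(X_i)$ has mean at least $\sqrt n/64$. By Chernoff's bound, it is below $\sqrt n/128$ with probability at most $e^{-c\sqrt n}$. If $2\epsilon<c$, then with probability tending to one this happens for no pair. Now (T3), with $\vartheta^2=\sqrt n/128$, bounds $\omega_n$ away from zero along these $n$. This contradicts Assumption B.

For small $r$, choose $n$ with $r\le r_n\le2r$. It follows that $D_0\cap D(r)$ is covered by $\exp(o(r^{-2}))$ balls of radius $r/4$. If $h,h'\in D_0$ and $\|h'-h\|\le2r$, then $(h'-h)/2\in D_0\cap D(r)$. The part of $D_0$ within $2r$ of $h$ is thus covered by that many balls of radius $r/2$, and hence by that many balls of radius $r$ centered in $D_0$. Therefore
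\[
e(r)\le e(2r)+o(r^{-2}).
\]
The set $D_0$ is compact in $L_2(P)$ by dominated convergence, so $e$ is finite. Iteration proves (ii).

(iii) For fixed $h$, the supremum over $g$ has expectation at most $C\omega_n$, by (T1). The functions $h\varphi_{g,0}$ are bounded and have variances at most $Cr_n^2$. By (T2) and (ii), the expected maximum of these suprema over a minimal $r_n$-net of $D_0$ is at most
\[
C\Bigl\{\omega_n+r_n\sqrt{1+e(r_n)}+\frac{1+e(r_n)}{\sqrt n}\Bigr\}\to0 .
\]
A general $h\in D_0$ differs from a net point by $2g'$ for some $g'\in D(r_n)$. Apply (T1) to the function $2t'\varphi(z,t,0)$, which is Lipschitz on $[-b,b]^2$. The remaining term is then at most $C\omega_n$. \qed

\subsection{Proof of Lemma \ref{lem:ties}}

\emph{Rates.} Let $g$ solve \eqref{eq:tilt} for $\rho$, or for $\rho_\delta$ with $\delta\le1/n$. Comparison with $0\in D$ gives
\[
\mathbb P_n\{\rho(\eps-g)-\rho(\eps)\}\le\lambda_n+2/n+C\|g\|/\sqrt n .
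\]
Put $u=\|g\|/r_n$. Lemmas \ref{lem:pop} and \ref{lem:emp}(i) give
\[
cu^2\le\xi_n(1+u)^{3/2}+Cr_nu+o(1),
\]
with a deterministic $o(1)$. By Young's inequality, $u^2\le C(\xi_n+\xi_n^4)+o(1)$. Thus $\E\|g\|^2=o(n^{-1/2})$. Lemma \ref{lem:emp}(i), with $\varphi=t^2$, then gives $\E\,\mathbb P_ng^2=o(n^{-1/2})$.

\emph{Any two minimizers are close.} Let $\mu$ and $\mu'$ be the fitted vectors of two solutions for the original loss. Delete the $i$th loss term from \eqref{eq:fit}, and let $\mu^{(i)}$ be the minimizer of least Euclidean norm of what remains. Its $i$th coordinate $\ell_i$ does not depend on $\eps_i$.

We claim that $\bar\mu_i\ge\bar\ell_i$ if $\eps_i>a+\eta$. Otherwise $\mu_i<\ell_i$ and $\mu_i<\eta$, so $\eps_i-\mu_i>a$. A small move from $\mu$ toward $\mu^{(i)}$ then strictly lowers the $i$th loss. By convexity it does not raise the rest of the criterion, a contradiction. In the same way, $\bar\mu_i\le\bar\ell_i$ if $\eps_i<-a-\eta$.

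Define the bounded function
\[
w(Z)=\frac{1\{\eps>a+\eta\}}{\Pr(\eps>a+\eta\mid X)}-\frac{1\{\eps<-a-\eta\}}{\Pr(\eps<-a-\eta\mid X)} .
\]
It satisfies $\E[w\mid X]=0$ and $\E[|w|\mid X]=2$. By the claim and Lemma \ref{lem:emp}(i),
\[
\E\sum_i|w(Z_i)|\,|\bar\mu_i-\bar\ell_i|=\E\sum_iw(Z_i)(\bar\mu_i-\bar\ell_i)=\E\sum_iw(Z_i)\bar\mu_i=o(\sqrt n).
\]
The same holds for $\mu'$. Hence $\E\sum_i|w(Z_i)|\,|\bar\mu_i-\bar\mu_i'|=o(\sqrt n)$. Apply Lemma \ref{lem:emp}(i) to the conditionally centered function $(|w|-2)|\bar t-\bar t'|$ to remove the weights. The bound $|t-\bar t|\le t^2/\eta$ and the rates above remove the truncation. We obtain
\begin{equation}\label{eq:close}
\E\sum_i|\mu_i-\mu_i'|=o(\sqrt n).
\end{equation}

\emph{Choice of $\delta_n$.} Fix $n$ and the data. As $\delta\to0$, every cluster point of the fitted vector for $\rho_\delta$ is a minimizer for $\rho$, by \eqref{eq:smooth} and lower semicontinuity. Its $\ell_1$ distance to the compact set of such minimizers is therefore bounded and tends to zero. Choose $\delta_n\le1/n$ so that the expected distance is at most one.

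Apply \eqref{eq:close} to $\hat g$ and to a solution attaining this distance. This gives $\E\,\mathbb P_n|\hat g-\tilde g|=o(n^{-1/2})$. Lemma \ref{lem:emp}(i), with $\varphi=|t-t'|$, replaces $\mathbb P_n$ by $P$. \qed

\subsection{Proof of the Converses}

Let $\theta_0$ be internal. Then $\E[\psi(\eps)g(X)]=0$ for all $g\in D$. For every closed $\mathcal F\subset D$,
\begin{equation}\label{eq:desym}
\E\sup_{g\in\mathcal F}\Bigl|\frac1{\sqrt n}\sum_i\sigma_ig(X_i)\Bigr|\le C\,\E\sup_{g\in\mathcal F}|W_n(g)| .
\end{equation}
To see this, first use symmetrization to bound the process with multipliers $\sigma_i|\psi(\eps_i)|$ by twice the expected supremum of $|W_n|$. Jensen's inequality replaces $|\psi(\eps_i)|$ by its conditional mean given $X_i$. That mean is at least $c$ by Assumption A, and (T1) gives \eqref{eq:desym}.

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Put
\[
\zeta_n=\min_{g\in D}\ \sup_{h\in D}\bigl|W_n(h)-\sqrt n\,\ip{g}{h}_V\bigr|,
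\]
and let $g_n$ attain the minimum. Since $\kappa D\subset D_0$, the hypothesis gives $\zeta_n\to0$ in probability. By (T4), $\E\zeta_n\to0$.

Regard $g_n$ as a random element of $L_2(P)$ with the equivalent norm $\|\cdot\|_V$. Its mean lies in the closed convex set $D$. Taking $h=\E g_n$ and then expectations gives
\begin{equation}\label{eq:bias}
\sqrt n\,\|\E g_n\|_V^2\le\E\zeta_n\to0 .
\end{equation}

Split the sample into parts of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Let $(g',\zeta')$ and $(g'',\zeta'')$ be the corresponding quantities for the two parts. Put $g^\circ=(n_1g'+n_2g'')/n\in D$. The sum $\sqrt n\,W_n$ is additive over the parts, so
\[
\sup_{h\in D}\sqrt n\,|\ip{g_n-g^\circ}{h}_V|\le\zeta_n+\zeta'+\zeta'' .
\]
Taking $h=g_n$ and $h=g^\circ$ shows that $\sqrt n\,\E\|g_n-g^\circ\|_V^2\to0$.

Let $a_n^2=\sqrt n\,\E\|g_n-\E g_n\|_V^2$. Independence of $g'$ and $g''$, with Minkowski's inequality, gives for large $n$
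\[
a_n\le\Bigl\{\Bigl(\frac{n_1}n\Bigr)^{3/2}a_{n_1}^2+\Bigl(\frac{n_2}n\Bigr)^{3/2}a_{n_2}^2\Bigr\}^{1/2}+o(1)\le0.9\max(a_{n_1},a_{n_2})+o(1).
\]
By induction $a_n$ is bounded. Taking upper limits then gives $a_n\to0$. Together with \eqref{eq:bias}, this shows that $\E\|g_n\|^2=o(r_n^2)$. Hence
\[
\E\sup_{h\in D(r_n)}|W_n(h)|\le\E\zeta_n+C\sqrt n\,r_n\,\E\|g_n\|\to0,
\]
and \eqref{eq:desym} gives Assumption B.
\end{proof}

\begin{proof}[Proof of the converse in Corollary \ref{cor:clt}]
By \eqref{eq:main} and \eqref{eq:fclt}, $W_n$ converges to a tight Gaussian process on $D_0$. It is thus asymptotically equicontinuous for the covariance semimetric, which is at most $\|\cdot\|$. By (T4) and \eqref{eq:desym}, the expected supremum of $|n^{-1/2}\sum_i\sigma_ih(X_i)|$ over $D_0\cap D(\epsilon_n)$ tends to zero for every $\epsilon_n\to0$. The set $D_0$ is totally bounded and $D_0-D_0=2D_0$. By symmetrization, $D_0$ is Donsker. So is $\Theta\subset\theta_0+\kappa^{-1}D_0$.
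\end{proof}

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Bednorz, W. and R. Lata\l a (2014). On the boundedness of Bernoulli processes. \emph{Ann. Math.} 180.

Bellec, P. C. and Y. Shen (2022). Derivatives and residual distribution of regularized M-estimators with application to adaptive tuning. \emph{COLT}. arXiv:2107.05143.

Bellec, P. C., Y. Shen and C.-H. Zhang (2022). Asymptotic normality of robust M-estimators with convex penalty. \emph{Electron. J. Statist.} 16. arXiv:2107.03826.

Bellec, P. C. and C.-H. Zhang (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.} 49.

Belloni, A., V. Chernozhukov, D. Chetverikov and I. Fern\'andez-Val (2019). Conditional quantile processes based on series or many regressors. \emph{J. Econometrics} 213.

Bickel, P. J. and Y. Ritov (2003). Nonparametric estimators which can be ``plugged-in''. \emph{Ann. Statist.} 31.

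Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math. Acad. Sci. Paris} 334.

Brunel, V.-E. (2025). Asymptotics of constrained M-estimation under convexity. arXiv:2511.04612.

Chen, Q., V. Syrgkanis and M. Austern (2022). Debiased machine learning without sample-splitting for stable estimators. arXiv:2206.01825.

Chen, X., O. Linton and I. Van Keilegom (2003). Estimation of semiparametric models when the criterion function is not smooth. \emph{Econometrica} 71.

Chernoff, H. (1954). On the distribution of the likelihood ratio. \emph{Ann. Math. Statist.} 25.

Dudley, R. M. (1999). \emph{Uniform Central Limit Theorems}. Cambridge University Press.

Gin\'e, E. and J. Zinn (1984). Some limit theorems for empirical processes. \emph{Ann. Probab.} 12.

He, X. and Q.-M. Shao (2000). On parameters of increasing dimensions. \emph{J. Multivariate Anal.} 73.

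Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. \emph{Algorithmic Learning Theory}.

Nickl, R. (2007). Donsker-type theorems for nonparametric maximum likelihood estimators. \emph{Probab. Theory Related Fields} 138.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. \emph{Econometric Theory} 7.

Rockafellar, R. T. and R. J.-B. Wets (1998). \emph{Variational Analysis}. Springer.

Sang, P., Z. Shang and P. Du (2022). Statistical inference for functional linear quantile regression. arXiv:2202.11747.

Shang, Z. and G. Cheng (2013). Local and global asymptotic inference in smoothing spline models. \emph{Ann. Statist.} 41.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9.

Takanashi, K. (2017). Local asymptotic normality of infinite-dimensional concave extended linear models. arXiv preprint.

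Talagrand, M. (2014). \emph{Upper and Lower Bounds for Stochastic Processes}. Springer.

\"Ust\"unel, A. S. and M. Zakai (2000). \emph{Transformation of Measure on Wiener Space}. Springer.

van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\endgroup
\end{document}
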